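# THE PRICE OF UNIFORMITY IN FIXED WIDTH CONFIDENCE INTERVAL ESTIMATION FOR EXPONENTIAL FAMILIES WITH MONOTONE VARIANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deep, Bassamboo, Juneja, and Zeevi (2022) showed that a confidence interval of width $\varepsilon$ and level $1-\delta$ for an exponential family mean $\mu$ costs about $\log(1/\delta)/D(\mu)$ samples as $\delta\to0$ with $\mu$ fixed, where $D(\mu)$ is a KL divergence. We determine how closely one algorithm, with $\delta\le1/2$ fixed, can follow this bound over an interval of means. For steep families with nondecreasing variance function $V$, the numerator must be replaced by $(1-\delta)\Lambda+O(\sqrt\Lambda)$, and this is attainable up to one sample. Here $\Lambda$ is defined by an explicit integral and the implied constant is absolute. On a half-line of large means, the asymptotic bound is attainable uniformly if $V'/V=O(1/\sqrt{\log\mu})$. If $\log V(\mu)$ is not $O(\mu/\sqrt{\log\mu})$, every algorithm misses it by an unbounded factor. This happens for a compound Poisson family with $V(\mu)=e^\mu-1$.

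## 1 INTRODUCTION AND LITERATURE REVIEW

A simulation is often run until a confidence interval (CI) of prescribed width $\varepsilon$ and level $1-\delta$ can be reported. For single parameter exponential families, Deep, Bassamboo, Juneja, and Zeevi (2022), henceforth DBJZ, gave an algorithm **P1** whose coverage is guaranteed for every $\varepsilon$ and $\delta$. As $\delta\to0$, its expected sample size is asymptotic to $\log(1/\delta)/D(\mu)$, and no algorithm that is stable in their sense does better. This limit holds the mean fixed, whereas a user fixes $\delta$ and does not know the mean. Three questions follow.

a) Does the lower bound, with its sharp leading constant, describe the cost at a given $\mu$ and $\delta$?

b) How close can one algorithm come to it at all means in a given range?

c) The threshold of **P1** contains an iterated logarithm. Is this an artifact of the analysis, or must every algorithm pay it?

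We answer these questions for $\delta\le1/2$ and all steep families with nondecreasing variance. These include the Gaussian, Poisson, gamma, negative binomial and inverse Gaussian families, but not the Bernoulli family.

For (a), the least expected sample size at a single mean is $[\log(1/\delta)+O(\sqrt{\log(1/\delta)})]/D(\mu)$, up to one sample, with an absolute constant and no stability assumption. For (b), we prove a lower bound over an arbitrary interval of means and construct an algorithm that matches it. For (c), the answer depends on the growth of the variance. In one family satisfying the assumptions of DBJZ, their bound has order $e^\mu$, but every algorithm needs at least $(1-\delta-o(1))e^\mu\log\mu$ samples along some sequence of means tending to infinity.

**Related literature.** Stein and Wald (1947) proved that a fixed sample size is minimax for a Gaussian mean with known variance. Chow and Robbins (1965) treated the limit $\varepsilon\to0$. Deep, Bassamboo, and Juneja (2025) found the optimal limiting width for a given sample budget. Poiani, Bernasconi, and Celli (2025) obtained matching first-order bounds, without stability, for a general class of problems with compact answer sets. The optimality statements of these last two papers are limits at a fixed distribution.

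The mechanism behind our lower bound is due to Farrell (1964), who showed that a sequential test pays an iterated logarithm as the alternative approaches the null. See also Robbins and Siegmund (1974) and, for quantile intervals, Farrell (1966). We borrow the device of adding error probabilities over disjoint ranges of the stopping time, as in Chen and Li (2015).

The closest recent result is that of Agrawal, Ram, and Ramdas (2026). They prove an iterated-logarithm lower bound for general power-one tests, along sequences of alternatives for which one null distribution is nearest up to a bounded factor. In our problem the means to be distinguished stay a fixed distance apart, and the corresponding factor is usually unbounded. Our contribution is a criterion that accounts for this factor and gives the exact leading constant in both directions.

Section 2 sets up the problem. Sections 3 and 4 give the lower bound and the algorithm, and Section 5 gives the growth conditions and examples. Section 6 concludes, and Section 7 contains the proofs.

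## 2 PROBLEM DESCRIPTION

Let $X_1,X_2,\ldots$ be i.i.d. with density $\exp(\theta x-b(\theta))$ with respect to a nondegenerate measure $\xi$ on $\mathbf R$. The parameter ranges over the interior $\Theta$ of $\{b<\infty\}$. We index the family by its mean $\mu\in S=b'(\Theta)$ and write $\theta(\mu)$, $\mathbb P_\mu$ and $\mathbb E_\mu$. The variance function is $V(\mu)=b''(\theta(\mu))=1/\theta'(\mu)$, and the sample mean is $\hat\mu_n$.

**Assumption 1** The family is steep, that is, $S$ is the interior of the convex hull of the support of $\xi$. The function $V$ is nondecreasing.

This assumption is in force everywhere except in Proposition 8. Nonincreasing $V$ is handled by changing the sign of the data. The assumption forces $S=(\underline S,\infty)$. Otherwise the support would be bounded above, so that $\sup\Theta=\infty$, although $\theta'$ is bounded near the finite endpoint $\sup S$.

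The KL divergence between the members with means $x$ and $\nu$ is

$$d(x,\nu)=\int_x^\nu\frac{t-x}{V(t)}\,dt=(\nu-x)^2\int_0^1\frac{s\,ds}{V(x+s(\nu-x))}.\tag{1}$$

Following DBJZ, define $x^L<x<x^R$ and $D(x)$ by

$$x^R=x^L+\varepsilon,\qquad D(x)=d(x,x^L)=d(x,x^R).\tag{2}$$

The difference $d(x,a)-d(x,a+\varepsilon)$ changes sign on $\max(\underline S,x-\varepsilon)<a<x$, because $d(x,a)\to\infty$ as $a\downarrow\underline S$ when $\underline S$ is finite. Its derivative is negative in $a$ and positive in $x$. Hence (2) has a unique solution, $D$ is smooth, and $x^L,x^R$ increase strictly with $x$. If $\underline S$ is an atom of $\xi$, then $\hat\mu_n$ can equal $\underline S$, and we extend these functions of $x$ by continuity.

**Definition 1** An **$(\varepsilon,\delta)$-algorithm** consists of a stopping time $\tau\ge1$ and an interval $I$ of length at most $\varepsilon$ determined at time $\tau$. Both may use independent randomization. For every $\mu\in S$, we require $\mathbb P_\mu(\tau<\infty)=1$ and $\mathbb P_\mu(\mu\notin I)\le\delta$.

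For a nonempty interval $K\subset S$, possibly a single point, we study

$$\Gamma_K(\delta)=\inf_{(\varepsilon,\delta)\text{-algorithms}}\ \sup_{\mu\in K}D(\mu)\,\mathbb E_\mu[\tau].\tag{3}$$

Efficiency is measured on $K$, while coverage is required on all of $S$. Throughout, $\varepsilon>0$, $0<\delta\le1/2$ and $\ell=\log(1/\delta)$. The letter $C$ denotes absolute constants, which depend neither on the family nor on $\varepsilon,\delta,K$. A version of the DBJZ optimality theorem that is uniform over $K$ would say that $\Gamma_K(\delta)\sim\ell$ as $\delta\to0$.

## 3 LOWER BOUND

We begin with a finite-sample form of Theorem 2 of DBJZ.

**Proposition 1** For every $(\varepsilon,\delta)$-algorithm, $\mu\in S$ and $\eta\in(0,1]$, the number $g=D(\mu)\mathbb E_\mu[\tau]$ satisfies

$$(1+2\eta)^2\left(g+\sqrt{g/2}\right)\ge\log\frac{\eta}{4\delta}.\tag{4}$$

In particular, $g\ge\ell-C\sqrt\ell$.

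A range of means imposes a further constraint. The function $D$ is nonincreasing (Lemma 9), so

$$m(dx)=-\frac{D'(x)}{D(x)}\,dx$$

is a nonnegative measure. It counts orders of magnitude of the required sample size. Put $r(x,\nu)=d(x,\nu)/D(x)$ and $K_\nu=\{x\in K:x^R\le\nu\}$, and define

$$H_K(\lambda)=\sup_{\nu\in S}\int_{K_\nu}e^{-\lambda r(x,\nu)}\,m(dx),\qquad \Lambda=\inf\{\lambda\ge\ell:H_K(\lambda)\le\delta\},\tag{5}$$

with $\inf\emptyset=\infty$.

To interpret (5), suppose an algorithm takes $\lambda/D(x)$ samples when the data suggest the mean $x$. Under the true mean $\nu$, such data occur with probability roughly $e^{-\lambda r(x,\nu)}$. Errors made at different orders of magnitude of $\tau$ are disjoint events, so they must share the budget $\delta$.

**Theorem 2** Under Assumption 1, for every interval $K$,

$$\Gamma_K(\delta)\ge(1-\delta)\Lambda-C\sqrt\Lambda$$

if $\Lambda<\infty$, and $\Gamma_K(\delta)=\infty$ if $\Lambda=\infty$.

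**Remark.** Since $r(\cdot,\nu)\ge1$ on $K_\nu$, we have $H_K(\lambda+u)\le e^{-u}H_K(\lambda)$ for $u\ge0$. With $D_+=\sup_KD$ and $D_-=\inf_KD$, it follows that

$$\ell\le\Lambda\le\ell+\log^+\log(D_+/D_-).\tag{6}$$

## 4 A MATCHING ALGORITHM Q

Suppose $\Lambda<\infty$, and let $\lambda>4$ solve $\lambda-2\log\lambda=\Lambda+3$. With probability $\delta(1-1/\lambda)$, algorithm **Q** stops after one sample and reports $[0,\varepsilon]$. Otherwise it samples until

$$T=\min\left\{n\ge\max(1,\lambda/D_+):\ nD(\hat\mu_n)\ge\lambda+\log^+(nD_-/\lambda)\right\}\tag{7}$$

and reports $[\hat\mu_T^L,\hat\mu_T^R]$.

This is the plug-in rule of DBJZ with a different threshold. In our notation, **P1** stops once $nD(\hat\mu_n)\ge3\log(1+\log n)+c_\delta$, where $c_\delta\sim\ell$. The threshold in (7) is constant over the sample sizes relevant to $K$. The initial coin toss serves only to gain the factor $1-\delta$ below.

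**Theorem 3 (Coverage and sample size of Q)** Under Assumption 1, if $\Lambda<\infty$, then:

**a)** **Q** is an $(\varepsilon,\delta)$-algorithm.

**b)** For every $\mu\in K$,

$$\mathbb E_\mu[\tau]\le1+\frac{(1-\delta)\Lambda+C\sqrt\Lambda}{D(\mu)}.$$

For $K=\{\mu\}$ we have $\Lambda=\ell$. Thus Proposition 1 is tight, up to its remainder and one sample, at each mean separately. For a range of means we obtain a dichotomy.

**Corollary 4** Fix a family satisfying Assumption 1, a width $\varepsilon$, and an interval $K$ with $D_+<\infty$. Exactly one of the following holds.

**(U)** $H_K(\lambda)<\infty$ for some $\lambda>0$, and $\Gamma_K(\delta)=\ell+O(\sqrt\ell)$ as $\delta\to0$.

**(N)** $H_K(\lambda)=\infty$ for all $\lambda>0$, and $\Gamma_K(\delta)=\infty$ for every $\delta\le1/2$.

So if the DBJZ bound can be matched on $K$ within some constant factor at one confidence level, it can be matched on $K$ with asymptotic factor one.

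## 5 GROWTH CONDITIONS AND EXAMPLES

**Theorem 5** Under Assumption 1, let $K=[\mu_0,\infty)$ with $\mu_0\in S$.

**a)** If $V'(\mu)/V(\mu)=O(1/\sqrt{\log\mu})$ as $\mu\to\infty$, then (U) holds for every $\varepsilon$.

**b)** If $\limsup_{\mu\to\infty}\mu^{-1}\sqrt{\log\mu}\,\log V(\mu)=\infty$, then (N) holds for every $\varepsilon$.

**Remark.** Part (a) covers the Gaussian, Poisson, gamma, negative binomial and inverse Gaussian families. There are also families immediately on either side of the threshold. For $c\ge0$ and $\theta<0$, take the compound Poisson family

$$b(\theta)=\sum_{k\ge3}k^{-2}(\log\log k)^c\,(e^{k\theta}-1).$$

It has $S=(0,\infty)$ and $b'''>0$, so Assumption 1 holds. At $\theta=-1/t$ with $t\to\infty$, Karamata's Abelian theorem shows that $b',b'',b'''$ are asymptotic to $(\log\log t)^c$ times $\log t,\ t,\ t^2$, respectively. Hence $V'/V=b'''/(b'')^2\sim(\log\mu)^{-c}$, and (U) holds exactly when $c\ge1/2$.

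Our main example has a closed form. Let $X=\sum_{k\ge1}kN_k$, where the $N_k$ are independent Poisson variables with means $e^{k\theta}/k^2$ and $\theta<0$. This is an exponential family with

$$\mu=-\log(1-e^\theta),\qquad S=(0,\infty),\qquad V(\mu)=e^\mu-1.$$

It satisfies Assumption 2 of DBJZ: by (1), $d(\mu,\mu+\varepsilon)$ has a finite limit as $\mu\downarrow0$, and $d(\mu,\mu-\varepsilon)\to0$ as $\mu\to\infty$.

**Theorem 6** In this family, fix $\varepsilon$ and put $z=\varepsilon/(1-e^{-\varepsilon})$ and $\kappa=1-ze^{1-z}$. Then $D(\mu)\sim\kappa e^{-\mu}$ as $\mu\to\infty$. For fixed $\mu_0\ge0$, as $M\to\infty$ and uniformly in $\delta\le1/2$,

$$\Gamma_{(\mu_0,M]}(\delta)\sim(1-\delta)\max\{\ell,\ \kappa(\ell+\log M)\}.$$

Every $(\varepsilon,\delta)$-algorithm satisfies

$$\limsup_{\mu\to\infty}\frac{\mathbb E_\mu[\tau]}{e^\mu\log\mu}\ge1-\delta,$$

while **P1** satisfies $\mathbb E_\mu[\tau]=O(e^\mu\log\mu)$ as $\mu\to\infty$ with $\delta$ fixed.

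The iterated logarithm in **P1** therefore gives the best possible order of growth here. The lower bound on the limit superior does not depend on $\varepsilon$, so asking for a wider interval does not remove it.

The upper bound in (6) is asymptotically attained within the gamma families, at very small means.

**Proposition 7** In the gamma family with shape $\alpha$, let $K=\{\mu:\alpha\le D(\mu)\le1\}$. As $\alpha\to0$, uniformly in $\varepsilon$ and $\delta\le1/2$,

$$\Gamma_K(\delta)\sim(1-\delta)\bigl(\ell+\log\log(1/\alpha)\bigr).$$

Finally, monotonicity of $V$ cannot simply be dropped from Theorem 3, even when $K$ is a single point.

**Proposition 8** Let $\varepsilon=1$ and $\delta=1/4$. For every $M\ge100$, there is an exponential family on three points and a mean $\mu$ with $D(\mu)\ge1/10$ at which every $(\varepsilon,\delta)$-algorithm has $\mathbb E_\mu[\tau]\ge M/64$.

## 6 CONCLUSION

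For steep families with monotone variance, the integral (5) determines how far the optimality theorem of DBJZ can be made uniform in the mean. On a range where $D$ is bounded, it either holds uniformly with its original constant or fails by an unbounded factor for every algorithm. We have not shown that the remainder $\sqrt\Lambda$ has the best order. Proposition 8 shows that a finite-sample theory for general variance functions needs more information than $D(\mu)$, even at one mean.

## 7 PROOFS

The log-likelihood ratio of $\mathbb P_\mu$ to $\mathbb P_\nu$ after $n$ samples is

$$Z_n(\mu,\nu)=n\left[d(\mu,\nu)+(\theta(\nu)-\theta(\mu))(\mu-\hat\mu_n)\right]=n\left[d(\hat\mu_n,\nu)-d(\hat\mu_n,\mu)\right].\tag{8}$$

The second equality is an algebraic identity, valid with any point of $S$ in place of $\hat\mu_n$.

**Lemma 9** Let $x<\nu$ and $x<y$ be points of $S$.

**a)** The ratio $d(x,x+h)/h^2$ is nonincreasing in $h>0$, and

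$$\frac{(\nu-x)^2}{2V(\nu)}\le d(x,\nu)\le\frac{(\nu-x)^2}{2V(x)}.$$

**b)** We have $D(y)\le D(x)$ and $x^R-x\ge\varepsilon/2$. Also,

$$\frac{\varepsilon^2}{8V(x^R)}\le D(x)\le\frac{\varepsilon^2}{2V(x)},\qquad d(x,x+h)\le\frac{4h^2}{\varepsilon^2}D(x)\quad(h\ge\varepsilon).$$

**c)** We have $(\theta(\nu)-\theta(x))^2V(x)\le2d(x,\nu)$ and $\sqrt{D(y)}\ge\sqrt{D(x)}-\sqrt{d(y,x)}$.

**Proof.** Part (a) follows from (1). So does $d(x,x-h)\ge d(x,x+h)$ for $h>0$, which gives $x^R-x\ge\varepsilon/2$. The displayed bounds in (b) then follow from (a).

By (1), $d(x,x+h)$ is nonincreasing in $x$ for fixed $h$ of either sign. Thus $d(y,\cdot)\le D(x)$ at both $x^L+y-x$ and $x^R+y-x$. One of these points lies outside $(y^L,y^R)$, so $D(y)\le D(x)$.

For (c), let $\psi(t)=b(\theta(x)+t)-b(\theta(x))-xt$. Since $\psi(0)=\psi'(0)=0$ and $\psi''$ is nondecreasing, $\psi(t)/t^2$ is nondecreasing for $t>0$ and is at least $V(x)/2$. At $t=\theta(\nu)-\theta(x)$ we have $\psi(t)=d(x,\nu)$, which proves the first claim.

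Now take $\nu=y^R$, $A=d(x,\nu)\ge D(x)$ and $B=d(y,x)$. The second claim is trivial if $B\ge A$. Otherwise put $s=\sqrt{B/A}<1$. Because $B=\sup_u\{(y-x)u-\psi(u)\}$,

$$(y-x)st\le B+\psi(st)\le B+s^2A=2B.$$

Identity (8) now gives $D(y)=A+B-(y-x)t\ge(\sqrt A-\sqrt B)^2$. ∎

We also need the standard maximal form of Chernoff's inequality.

**Lemma 10** For $\nu\in S$ and real $n_0,c>0$,

$$\mathbb P_\nu\bigl(\exists n\ge n_0:\ \hat\mu_n\le\nu,\ d(\hat\mu_n,\nu)\ge c\bigr)\le e^{-n_0c}.$$

The same bound holds with $\hat\mu_n\ge\nu$.

**Proof.** If the event has positive probability, then for each $c'\in(0,c)$ there is $y\in S$ with $y<\nu$ and $d(y,\nu)=c'$. On the event, some $n\ge n_0$ has $\hat\mu_n\le y$, so $Z_n(y,\nu)\ge n_0c'$ by (8). Apply Ville's inequality to the $\mathbb P_\nu$-martingale $e^{Z_n(y,\nu)}$ and let $c'\uparrow c$. The other side is symmetric. ∎

**Proof of Proposition 1** Assume $g<\infty$. Put $W=\sum_{i\le\tau}(X_i-\mu)$, $W^-=\max(-W,0)$ and

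$$Y=\tau D(\mu)+\sqrt{2D(\mu)/V(\mu)}\;W^-.$$

Wald's identities give $\mathbb E_\mu W=0$ and $\mathbb E_\mu W^2=V(\mu)\mathbb E_\mu\tau$. Thus $\mathbb E_\mu W^-=\frac12\mathbb E_\mu|W|$, and $\mathbb E_\mu Y\le g+\sqrt{g/2}$.

Let $J=\{\nu\in S:Z_\tau(\mu,\nu)\le(1+2\eta)^2Y\}$. This is an interval containing $\mu$, because $Z_\tau(\mu,\nu)$ is convex in $\theta(\nu)$. We claim that its length is at least $(1+\eta)\varepsilon$. By Lemma 9(a,b), for every $x\in S$,

$$d(x,\nu)\le(1+2\eta)^2D(x)\quad\text{for }\nu\in J_x:=[x^L,x^R+\eta\varepsilon].$$

If $W>0$, take $x=\hat\mu_\tau>\mu$. Then $Z_\tau(\mu,\nu)\le\tau d(x,\nu)$ and $D(x)\le D(\mu)$, so $J_x\subset J$. If $W\le0$, then $Z_\tau(\mu,\nu)=\tau d(\mu,\nu)+(\theta(\nu)-\theta(\mu))W^-$, and Lemma 9(c) gives $J_\mu\subset J$. This proves the claim.

Let $N=S\cap[\mu-2\varepsilon,\mu+2\varepsilon]$. The set $(J\cap N)\setminus I$ has Lebesgue measure at least $\eta\varepsilon$. Integrating the error probability over the parameter, in the manner of Pratt (1961), gives

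$$4\varepsilon\delta\ge\int_N\mathbb P_\nu(\nu\notin I)\,d\nu=\mathbb E_\mu\int_{N\setminus I}e^{-Z_\tau(\mu,\nu)}d\nu\ge\eta\varepsilon\,\mathbb E_\mu e^{-(1+2\eta)^2Y}.$$

Jensen's inequality yields (4). The last statement follows on taking $\eta=\min(1,1/\ell)$. ∎

**Proof of Theorem 2** Suppose an algorithm satisfies $D(x)\mathbb E_x\tau\le G$ on $K$, with $16\le G<\infty$. We show that

$$\Lambda\le\frac G{1-\delta}+C\sqrt G.\tag{9}$$

Put $\eta=1/G$, $h=\varepsilon/\eta$ and $p=1-\delta-4\eta\ge1/4$.

**Step 1: locating the stopping time.** Fix $x\in K$. The interval $I$ covers at most a fraction $\eta$ of $[x,x+h]$, so some $y\in[x,x+h]$ has $\mathbb P_x(y\in I)\le\eta$. Lemma 9(b) gives $d(x,y)\le4D(x)/\eta^2$. For $n=\lfloor\eta^4/(2D(x))\rfloor$, Pinsker's inequality applied to the first $n$ samples gives

$$\mathbb P_x(y\notin I,\ \tau\le n)\le\delta+\sqrt{n\,d(x,y)/2}\le\delta+\eta.$$

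Also $\mathbb P_x(\tau D(x)>\eta^{-2})\le\eta$ by Markov's inequality. Hence the event

$$\mathscr A_x=\{\eta^4/2<\tau D(x)\le\eta^{-2}\}$$

has $\mathbb P_x(\mathscr A_x)\ge1-\delta-3\eta$.

**Step 2: spreading the alternative.** Fix $\nu\in S$ and put $s_0=\varepsilon^2/(8V(\nu))$. By Lemma 9(b), $D\ge s_0$ on $K_\nu$. Let $K'=\{x\in K_\nu:D(x)\ge4s_0/\eta^4\}$. Then

$$m(K_\nu\setminus K')\le\log(4G^4).\tag{10}$$

For $x\in K'$ we have $h^2/(2V(\nu))=4s_0/\eta^2\le\eta^2D(x)\le\eta^2d(x,\nu)$. So for $u\in[\nu,\nu+h]$, (1) and Lemma 9(a) give

$$d(x,u)\le d(x,\nu)+\frac{2h(\nu-x)+h^2}{2V(\nu)}\le\left(\sqrt{d(x,\nu)}+\frac h{\sqrt{2V(\nu)}}\right)^2\le(1+\eta)^2d(x,\nu).$$

**Step 3: change of measure.** Let $U$ be uniform on $[\nu,\nu+h]$. Under $\mathbb Q$, the data are drawn from $\mathbb P_U$. Under $\mathbb Q_x$, they are drawn from $\mathbb P_x$ independently of $U$. For $x\in K'$, the event $\mathscr E_x=\mathscr A_x\cap\{U\notin I\}$ has $\mathbb Q_x(\mathscr E_x)\ge p$.

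By Wald's identity and Step 2, the KL divergence of $\mathbb Q_x$ from $\mathbb Q$, for $U$ together with the stopped data, is

$$\mathbb E_x[\tau]\;\mathbb E[d(x,U)]\le(1+\eta)^2G\,r(x,\nu).$$

By data processing, as in Kaufmann, Cappé, and Garivier (2016), this divergence is at least $p\log(1/\mathbb Q(\mathscr E_x))-\log2$. With $\lambda_0=(1+\eta)^2G/p$, we obtain

$$e^{-\lambda_0r(x,\nu)}\le16\,\mathbb Q(\mathscr E_x).$$

**Step 4: adding the errors.** On each sample path, the set of $x$ for which $\mathscr A_x$ occurs has $m$-measure at most $\log(2G^6)$. Coverage gives $\mathbb Q(U\notin I)\le\delta$. By Fubini's theorem,

$$\int_{K'}e^{-\lambda_0r(x,\nu)}m(dx)\le16\,\delta\log(2G^6).$$

Let $\lambda_1=\max(\lambda_0,\ell)$. On $K_\nu\setminus K'$ we have $e^{-\lambda_1r}\le\delta$. Since $\nu$ was arbitrary, (10) gives $H_K(\lambda_1)\le17\delta\log(2G^6)$. Therefore

$$\Lambda\le\lambda_1+\log\bigl(17\log(2G^6)\bigr).$$

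Here $\lambda_0\le G/(1-\delta)+C$, and (4) with $\eta=1/G$ gives $\ell\le G+C\sqrt G$. This proves (9).

In particular, no finite $G$ exists if $\Lambda=\infty$. If $\Lambda<\infty$, then either $G>\Lambda$ or (9) gives $G\ge(1-\delta)\Lambda-C\sqrt\Lambda$. Take $G$ to be the larger of $16$ and the supremum in (3). Since $\Lambda\ge\log2$, the constant $16$ is absorbed into $C\sqrt\Lambda$. ∎

**Proof of Theorem 3**

**a) Coverage.** The strong law and the continuity of $D>0$ show that $T$ is almost surely finite. Fix $\nu\in S$. It suffices to show that the interval reported at time $T$ misses $\nu$ with probability at most $\delta/\lambda$.

First suppose $\nu<\hat\mu_T^L$, and let $y^L=\nu$. Then $\hat\mu_T>y$, so $d(\hat\mu_T,\nu)\ge D(y)$ and $T\ge\lambda/D(\hat\mu_T)\ge\lambda/D(y)$. By Lemma 10, this has probability at most $e^{-\lambda}$.

Next consider $\mathscr B=\{\hat\mu_T^R<\nu\}$. If this event has positive probability, there is $y\in S$ with $y^R=\nu$, and $\hat\mu_T<y$ on $\mathscr B$. We use a continuous form of the peeling argument of Garivier and Cappé (2011). Put $\lambda'=\lambda-1$, $\rho=\lambda/\lambda'$ and

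$$q(s)=\mathbb P_\nu(\mathscr B,\ \lambda'\le sT<\lambda),\qquad\text{so that}\qquad\mathbb P_\nu(\mathscr B)\log\rho=\int_0^\infty q(s)\frac{ds}s.$$

On the event defining $q(s)$, we have $T\ge\lambda'/s$ and $d(\hat\mu_T,\nu)\ge D(\hat\mu_T)>s$. The following four ranges cover all $s>0$. In the last three we apply Lemma 10 with $n_0=\lambda'/s$.

1. If $s\ge D_+$, then $q(s)=0$, because $T\ge\lambda/D_+$.

2. If $s\le D_-$, then (7) gives $D(\hat\mu_T)\ge(s/\lambda)[\lambda+\log^+(D_-/(\rho s))]$. Hence $q(s)\le e^{-\lambda'}\min\{1,(\rho s/D_-)^{1/\rho}\}$. This range contributes at most $(\rho+\log\rho)e^{-\lambda'}$ to the integral.

3. If $s\le D(y)$, we use $d(\hat\mu_T,\nu)\ge D(y)$ to get $q(s)\le e^{-\lambda'D(y)/s}$. This range contributes at most $e^{-\lambda'}/\lambda'$.

4. Otherwise $s=D(x)$ for some $x\in K$ with $x<y$, so $x\in K_\nu$. Since $D(\hat\mu_T)>s$, we have $\hat\mu_T<x$, and thus $q(s)\le e^{-\lambda'r(x,\nu)}$. The substitution $s=D(x)$ bounds the contribution by $H_K(\lambda')$.

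Now $\log\rho\ge1/\lambda$, and $\rho+\log\rho+1/\lambda'<2$ because $\lambda>4$. Since $\lambda'>\Lambda\ge\ell$, both $H_K(\lambda')$ and $e^{-\lambda'}$ are at most $\delta e^{\Lambda-\lambda'}=\delta e^{-2}\lambda^{-2}$. The two errors together have probability at most

$$\lambda\left[H_K(\lambda')+3e^{-\lambda'}\right]\le4e^{-2}\delta/\lambda\le\delta/\lambda.$$

**b) Sample size.** Fix $\mu\in K$, and write $s=nD(\mu)$ and $c=1-\lambda^{-1/2}$. The threshold in (7) is at most $\lambda+s/\lambda$. Suppose $c\sqrt s>\sqrt\lambda$, which implies $n\ge\lambda/D_+$. On $\{T>n\}$,

$$\sqrt{nD(\hat\mu_n)}<\sqrt\lambda+\sqrt{s/\lambda}<\sqrt s.$$

By Lemma 9(b,c), this forces $\hat\mu_n>\mu$ and $\sqrt{n\,d(\hat\mu_n,\mu)}>c\sqrt s-\sqrt\lambda$. Lemma 10 therefore gives, for all $n$,

$$\mathbb P_\mu(T>n)\le\exp\left(-\bigl(c\sqrt{nD(\mu)}-\sqrt\lambda\bigr)_+^2\right).$$

Comparing the sum over $n\ge1$ with an integral, we get

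$$\mathbb E_\mu[T]\le1+\frac{\lambda+\sqrt{\pi\lambda}+1}{c^2D(\mu)}.\tag{11}$$

Algorithm **Q** runs until $T$ with probability $1-\delta+\delta/\lambda$, and $\lambda\le\Lambda+C\sqrt\Lambda$. The claim follows. ∎

**Proof of Corollary 4** If $H_K(\lambda_0)<\infty$, then $\ell\le\Lambda\le\ell+\lambda_0+\log^+H_K(\lambda_0)$. If there is no such $\lambda_0$, then $\Lambda=\infty$ for every $\delta$. Apply Theorems 2 and 3. ∎

**Proof of Theorem 5**

**a)** Choose $A>0$ and $x_0>\max(\mu_0,1)$ such that $V'(x)/V(x)\le A/\sqrt{\log x}\le1$ for $x\ge x_0$. The set $[\mu_0,x_0]$ has finite $m$-measure. For $x\ge x_0$, Lemma 9(b) gives

$$m([x,x+1])\le\log\frac{4V(x+1+\varepsilon)}{V(x)}\le\log4+1+\varepsilon.$$

Also $V\le eV(x)$ on $[x,x+\sqrt{\log x}/A]$. For $\nu>x$, Lemma 9(a,b) then gives

$$r(x,\nu)\ge\frac{\min\{(\nu-x)^2,\ A^{-2}\log x\}}{e\varepsilon^2}.$$

With $\lambda=2eA^2\varepsilon^2$, it follows that $e^{-\lambda r(x,\nu)}\le e^{-2A^2(\nu-x)^2}+x^{-2}$. Summing over unit intervals bounds the integral in (5) uniformly in $\nu$.

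**b)** Fix $\lambda>0$ and choose $A>0$ with $12\lambda/(A\varepsilon)^2\le1/2$. For large $M$, put $\gamma=A/\sqrt{\log M}$ and $f(x)=-\log D(x)-\gamma x$. By the hypothesis and $D\le\varepsilon^2/(2V)$, there are arbitrarily large $M$ with $f(M)-f(\mu_0)\ge\gamma M$. For such $M$, define, as in Riesz's rising sun lemma,

$$E=\{x\in[\mu_0,M):f(t)\ge f(x)\text{ for all }t\in[x,M]\}.$$

Each value in $[f(\mu_0),f(M))$ is taken for the last time before $M$ at a point of $E$, and $f'\ge0$ on $E$. Hence

$$m(E)\ge\int_Ef'(x)\,dx\ge\operatorname{Leb}(f(E))\ge\gamma M.$$

For $x\in E$ and $t\in[x,M]$, Lemma 9(b) gives

$$\frac1{V(t+\varepsilon)}\le\frac{8D(t)}{\varepsilon^2}\le\frac{8D(x)}{\varepsilon^2}e^{-\gamma(t-x)}.$$

Take $\nu=M+\varepsilon$, so that $E\subset K_\nu$. Splitting the integral (1) at $x+\varepsilon$ yields

$$r(x,\nu)\le4+\frac8{\varepsilon^2}\int_0^\infty(u+\varepsilon)e^{-\gamma u}du\le8+\frac{12}{(\gamma\varepsilon)^2}.$$

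Thus $H_K(\lambda)\ge\gamma M\,e^{-8\lambda}M^{-1/2}$, which is unbounded along these $M$. ∎

**Proof of Theorem 6** By (1), as $x\to\infty$,

$$e^xd(x,x+h)\to\varphi(h):=1-(1+h)e^{-h}$$

uniformly in $h\ge-\varepsilon$. The equation $\varphi(w)=\varphi(w-\varepsilon)$ has the unique solution $w=z-1$, and $\varphi(w)=\kappa$. Hence $e^xD(x)\to\kappa$. Since $0<D(0+)<\infty$, the $m$-measure of any bounded interval differs from its length by at most a constant depending on $\varepsilon$.

Fix $\eta\in(0,1)$. Since $\varphi(\infty)=1$, there is $a$ such that $|\kappa r(x,\nu)-1|\le\eta$ whenever $x\ge a$ and $\nu\ge x+a$. For a given $\nu$, the other points of $K_\nu$ lie in two intervals of length $a$, and $r\ge1$ at those points. So for $K=(\mu_0,M]$ there is a constant $B$, independent of $M$ and $\lambda$, with

$$(M-B)e^{-(1+\eta)\lambda/\kappa}\le H_K(\lambda)\le Be^{-\lambda}+(M+B)e^{-(1-\eta)\lambda/\kappa}.$$

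The lower bound uses $\nu=M+a$. As $\eta$ is arbitrary, $\Lambda\sim\max\{\ell,\kappa(\ell+\log M)\}$ uniformly in $\delta$. Theorems 2 and 3 give the formula for $\Gamma_K$.

Suppose $\mathbb E_\mu\tau\le c\,e^\mu\log\mu$ for all $\mu>\mu_0$, where $\mu_0\ge1$. Then $\Gamma_{(\mu_0,M]}(\delta)\le(c\kappa+o(1))\log M$, so $c\ge1-\delta$.

For **P1**, put $\lambda=4\log\log(1/D(\mu))$. If $\delta$ is fixed and $\mu$ is large, then for every $n$,

$$3\log(1+\log n)+c_\delta\le3\log\left(1+\log\frac\lambda{D(\mu)}\right)+c_\delta+\log^+\frac{nD(\mu)}\lambda\le\lambda+\frac{nD(\mu)}\lambda.$$

This is the only property of the threshold used to prove (11). Hence (11) applies to **P1** and gives $O(e^\mu\log\mu)$. ∎

**Proof of Proposition 7** Here $V(x)=x^2/\alpha$, and $D$ takes every value in $(0,\infty)$. By (6), $\Lambda\le\ell+\log\log(1/\alpha)$ for small $\alpha$.

The set $\{\sqrt\alpha\le D\le1\}$ has $m$-measure $\frac12\log(1/\alpha)$. On it, $x\le\varepsilon$ by Lemma 9(b), so $\varepsilon/2\le x^R\le2\varepsilon$. By (1),

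$$d(x,2\varepsilon)-D(x)\le\int_{\varepsilon/2}^{2\varepsilon}\frac\alpha t\,dt=\alpha\log4.$$

Thus $r(x,2\varepsilon)\le1+\sqrt\alpha\log4$ on this set, and

$$\Lambda\ge\frac{\ell+\log\log(1/\alpha)-\log2}{1+\sqrt\alpha\log4}.$$

Apply Theorems 2 and 3 with $D_+=1$. ∎

**Proof of Proposition 8** Let $\xi$ put mass $1/M$ at $-2$, mass $\zeta\in(0,M^{-2}]$ at $M$, and the rest at $0$. Its mean $\mu$ lies in $[-2/M,-1/M]$. One of $\mu\pm1/2$ lies in $[\mu^L,\mu^R]$, so $D(\mu)\ge\min_\pm d(\mu,\mu\pm1/2)$.

The member with mean $\mu-1/2$ puts mass at least $1/4$ at $-2$. By Pinsker's inequality, $d(\mu,\mu-1/2)\ge2(0.24)^2>1/10$.

The member with mean $\mu+1/2$ puts mass at least $0.48/M$ at $M$. As $\zeta\to0$, its natural parameter therefore tends to infinity, and its mass at $-2$ tends to zero. Hence $d(\mu,\mu+1/2)\to\infty$, and we can fix $\zeta$ so that $D(\mu)\ge1/10$.

The member with mean $\mu+2$ puts mass at most $1/M$ at $-2$, and hence at most $3/M$ at $M$. Its total variation distance from $\xi$ is at most $4/M$. Since $I$ cannot contain both $\mu$ and $\mu+2$,

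$$\mathbb P_\mu(\tau\le n)\le2\delta+4n/M\le3/4\qquad\text{for }n=\lfloor M/16\rfloor.$$

Therefore $\mathbb E_\mu[\tau]\ge M/64$. ∎
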